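# A Smooth Exact Unconstrained Reformulation of Linearly Constrained Minimization without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimization of a nonconvex $C^3$ function $f$ over an arbitrary nonempty polytope $\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$ with $m$ equations is reduced to the unconstrained minimization of one explicit function $\Phi$ of $2n+m$ variables. The function involves no projection or matrix inverse, and it is $C^\infty$ when $f$ is. We assume that the Hessian of $f$ is bounded, which a cutoff ensures, and that the penalty parameter $t$ exceeds an explicit threshold. Neither primal nondegeneracy nor strict complementarity is assumed. Then every second order point of $\Phi$ yields a Karush-Kuhn-Tucker (KKT) point, and the local minimizers of the two problems correspond exactly. The second order necessary condition is inherited up to an error $O(1/t)$, and exactly at strictly complementary multipliers. If also $f\in C^4$, $A$ has full row rank and a positive feasible point exists, an unmodified cubic regularization method has only KKT limit points, from any start. It converges quadratically if a limit point is a strong local minimizer with a strictly complementary multiplier, which need not be unique. For nonlinear constraints, the same formula preserves local minimality at KKT points for every $C^2$ objective if and only if the faces of the feasible set satisfy a local error bound.

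**Key words:** Nonlinear programming, Linear constraints, Degeneracy, Exact penalty functions, Trust region algorithms, Quadratic convergence.

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{subject to}\quad x\in\mathcal P=\{x\in\mathbb R^n: Ax=b,\ x\ge 0\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $f$ is smooth but need not be convex.

Liu [14] constructed an interior trust region algorithm for (1.1) whose convergence theory parallels the unconstrained one. That theory assumes strict complementarity. It also assumes primal nondegeneracy, that is, nonsingularity of $A\,\mathrm{diag}(x)A^T$ at feasible points. The latter assumption fails on common feasible sets. For example, a vertex of the $k\times k$ assignment polytope has $k$ positive entries, while there are $2k-1$ independent equations.

We show that (1.1) can itself be turned into a smooth unconstrained problem, however degenerate $\mathcal P$ is. For $t>0$ let

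$$
\begin{aligned}
F(x,w,s)={}&f(x)+w^T(Ax-b)+\tfrac12\,(t^3+\|w\|^2)\,\|Ax-b\|^2\\
&+t\,x^Ts+\tfrac1{2t}\,\|\nabla f(x)+A^Tw-s\|^2 ,
\end{aligned}\tag{1.2}
$$

and, with squares taken componentwise,

$$\Phi(u,w,v)=F(u^2,w,v^2),\qquad (u,w,v)\in\mathbb R^{2n+m}.\tag{1.3}$$

Suppose that $\mathcal P\ne\emptyset$, $f\in C^3$, $\nabla^2f$ is bounded on the nonnegative orthant, and $\nabla f$ is bounded on $\mathcal P$. For every $t$ above an explicit threshold we prove the following.

1. The stationary points of $F$ subject to $x\ge0$, $s\ge0$ are exactly the KKT triples of (1.1). Hence every second order point of $\Phi$ yields a KKT triple. This holds on the whole space, with no bound on the multipliers (Theorems 3.4 and 3.9).
2. The local minimizers of $\Phi$ correspond exactly to the local minimizers of (1.1), each paired with any of its multipliers (Theorem 3.6).
3. If $\mathcal P$ is bounded and contains a positive point, and $A$ has full row rank, then $\Phi$ has compact level sets and the global minimizers correspond as well (Theorem 3.7).
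4. After almost any linear perturbation of $f$, with $\mathcal P$ unchanged, every second order point of $\Phi$ yields a strict local minimizer of the perturbed problem (Theorem 3.10).

Methods for unconstrained minimization can therefore be applied as they stand. We carry this out for cubic regularization [17], [3], in which each step solves a trust region subproblem.

Differentiable exact penalty functions go back to Fletcher (see [10]) and to Di Pillo and Grippo [5]; see also [2]. The classical versions for inequalities are generally not twice differentiable, and they require linearly independent active constraints at feasible points (see, e.g., [1], [6]). The functions in [9] and [23] keep the bounds explicit and also require linear independence. The recent function in [21] requires a constant rank condition, which for (1.1) with $A$ of full row rank is again primal nondegeneracy. The forward-backward envelope [19] needs no such condition, but each evaluation requires a projection onto $\mathcal P$, and it is generally not twice differentiable.

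Squared variables are studied in [7], [13] and [20]. Applied directly to (1.1), they give the feasible set $\{u:Au^2=b\}$, which can be singular when $\mathcal P$ is degenerate. Tang and Toh [20] handle this by stratification and projected gradient steps. We know of no earlier twice differentiable exact reformulation that covers nonconvex objectives on all polytopes.

Several ingredients of our construction are known. Adding the squared gradient of the Lagrangian is the idea of [5], and a small weight on that term is used in [2]. A penalty that grows with the multiplier appears in [6]. For convex $f$, Friedlander, Martínez and Santos [11] minimize a KKT residual over an orthant, and our inequality (3.4) adapts their kind of argument. Hoffman's bound replaces nondegeneracy in the algorithmic analysis of Zhang and Luo [24]. The new point is that the unsquared term $t\,x^Ts$ makes a stationary point select a nonempty face of $\mathcal P$, and the error bound for that face forces exactness.

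Section 2 sets up the reformulation and the algorithm. Section 3 proves exactness, and Section 4 proves convergence. Section 5 treats nonlinear constraints, and Section 6 discusses limitations.

Norms are Euclidean or spectral, superscripts count iterations, and $C$ denotes constants independent of the iteration. For an index set $\mathcal I$, the corresponding subvector of $x$ is $x_{\mathcal I}$, and

$$\mathcal P_{\mathcal I}=\{x\in\mathcal P: x_{\mathcal I}=0\},\qquad \mathcal N_{\mathcal I}=\{\xi: A\xi=0,\ \xi_{\mathcal I}=0\}.$$

We write $\mathcal A(x)=\{i:x_i=0\}$ and $\mathcal N(x)=\mathcal N_{\mathcal A(x)}$.

## 2. The Reformulation and the Algorithm

We begin with the optimality conditions, and then remove the equations and the bounds in turn.

We call $(x,w,s)$ a *KKT triple* if

$$x\in\mathcal P,\qquad s=\nabla f(x)+A^Tw\ge0,\qquad x^Ts=0.\tag{2.1}$$

Every local minimizer $x$ of (1.1) belongs to such a triple and satisfies

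$$\xi^T\nabla^2f(x)\,\xi\ge0\quad\text{for every }\xi\in\mathcal N(x).\tag{2.2}$$

A KKT triple is *strictly complementary* if $s_i>0$ for every $i\in\mathcal A(x)$. It is *strong* if, in addition, (2.2) is strict for $\xi\neq0$. In that case $x$ is a strong local minimizer in the sense of [14].

### 2.1. Removing the Equations

At a point $(x,w,s)$ we use the abbreviations

$$g=\nabla f(x),\quad H=\nabla^2f(x),\quad h=Ax-b,\quad r=g+A^Tw-s,\quad \rho=t^3+\|w\|^2 .$$

Differentiating (1.2) gives

$$\alpha:=\nabla_xF=(I+H/t)\,r+(1+t)s+\rho A^Th,\tag{2.3}$$

$$\beta:=\nabla_sF=tx-r/t,\qquad \nabla_wF=h+\|h\|^2w+Ar/t.\tag{2.4}$$

We always consider $F$ on the set $x\ge0$, $s\ge0$. A point of this set is *stationary* if

$$\alpha\ge0,\quad x^T\alpha=0,\quad \beta\ge0,\quad s^T\beta=0,\quad \nabla_wF=0.\tag{2.5}$$

At a KKT triple we have $\alpha=(1+t)s$, $\beta=tx$ and $\nabla_wF=0$. So the triple is stationary, and $F=f(x)$ there. The converse is the main task of Section 3.

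### 2.2. Removing the Bounds

The *triple of* $y=(u,w,v)$ is $(x,w,s)=(u^2,w,v^2)$. We call $y$ a *second order point* if $\nabla\Phi(y)=0$ and $\nabla^2\Phi(y)\succeq0$.

We use two standard facts (see [7], [13]). First, the triple of a second order point satisfies (2.5). Indeed, $\partial\Phi/\partial u_i=2u_i\alpha_i$, and $\partial^2\Phi/\partial u_i^2=2\alpha_i$ when $u_i=0$; the same holds for $v$ and $\beta$. Second, $y$ is a local minimizer of $\Phi$ if and only if its triple is a local minimizer of $F$, because squaring is a continuous open map onto the orthant.

### 2.3. The Algorithm

The following is the method of [17] and [3], applied to $\Phi$ with $t$ fixed.

**Algorithm CR.** Let $y^0\in\mathbb R^{2n+m}$ and $\nu>0$ be arbitrary. For $k=0,1,2,\dots$

1) Compute a global minimizer $d^k$ of
$$\psi_k(d)=\nabla\Phi(y^k)^Td+\tfrac12d^T\nabla^2\Phi(y^k)d+\tfrac\nu3\|d\|^3 .$$

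2) If $\Phi(y^k+d^k)>\Phi(y^k)-\frac\nu6\|d^k\|^3$, double $\nu$ and return to 1).

3) Set $y^{k+1}=y^k+d^k$.

By [3, Theorem 3.1], the minimizer in step 1) satisfies

$$(\nabla^2\Phi(y^k)+\nu\|d^k\|I)\,d^k=-\nabla\Phi(y^k),\qquad \nabla^2\Phi(y^k)+\nu\|d^k\|I\succeq0.\tag{2.6}$$

Thus $d^k$ solves the trust region subproblem with radius $\|d^k\|$.

## 3. Exactness Properties of the Reformulation

We use two assumptions.

**(H1)** $\mathcal P\neq\emptyset$, $f\in C^3(\mathbb R^n)$, $\nabla^2f$ is bounded on $\{x\ge0\}$, and $\nabla f$ is bounded on $\mathcal P$.

**(H2)** $\mathcal P$ is bounded and contains a point $x^\circ>0$, and $A$ has full row rank.

Assumption (H1) is in force throughout Sections 3 and 4, while (H2) is used only where stated. If $\mathcal P$ is a nonempty polytope, any $C^3$ function satisfies (H1) after multiplication by a smooth cutoff equal to one near $\mathcal P$. This does not change (1.1).

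The first lemma collects what we need to know about the constraints.

**Lemma 3.1.** *There is $K\ge1$ such that, for every index set $\mathcal I$ and every $x\ge0$,*

$$\mathcal P_{\mathcal I}\ne\emptyset\ \Longrightarrow\ \operatorname{dist}(x,\mathcal P_{\mathcal I})\le K(\|h\|+\|x_{\mathcal I}\|),\tag{3.1}$$

$$\|h\|+\|x_{\mathcal I}\|<1/K\ \Longrightarrow\ \mathcal P_{\mathcal I}\neq\emptyset.\tag{3.2}$$

*Proof.* There are finitely many sets $\mathcal I$. For each of them, (3.1) is Hoffman's error bound [12]. If $\mathcal P_{\mathcal I}=\emptyset$, then $(b,0)$ has positive distance from the closed polyhedral cone $\{(Ax,x_{\mathcal I}):x\ge0\}$. This gives (3.2). ∎

We enlarge $K$ so that it also bounds $\|A\|$, the norm of $\nabla^2f$ on $\{x\ge0\}$, and the norm of $\nabla f$ on $\mathcal P$. Throughout Sections 3 and 4 we take

$$t\ge36K^6.\tag{3.3}$$

In particular, $\|H\|/t\le1/2$.

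**Lemma 3.2.** *Every stationary point of $F$ satisfies*

$$\|r\|^2\le2t\rho\|h\|^2(1+w^Th),\tag{3.4}$$

$$w^Th+\|w\|^2\|h\|^2+\tfrac1{2t}\|r\|^2\le\tfrac1{2t}\|g\|^2.\tag{3.5}$$

*Proof.* By (2.5),

$$(\alpha-(1+t)s)^T(\beta-tx)=\alpha^T\beta+t(1+t)x^Ts\ge0.$$

Substituting (2.3) and (2.4), and then using $\nabla_wF=0$, we get

$$\tfrac1t\,r^T(I+H/t)\,r\le-\rho\,h^TAr/t=\rho\|h\|^2(1+w^Th).$$

This gives (3.4). Since $A^Tw=r+s-g$, the equation $w^T\nabla_wF=0$ reads

$$w^Th+\|w\|^2\|h\|^2+\tfrac1t(\|r\|^2+s^Tr-g^Tr)=0.$$

Here $s^Tr=t^2x^Ts\ge0$ because $s^T\beta=0$. Also $g^Tr\le\frac12(\|g\|^2+\|r\|^2)$. This gives (3.5). ∎

Next we show that every stationary point is nearly feasible, whatever the size of its multipliers.

**Lemma 3.3.** *Every stationary point of $F$ satisfies*

$$\|h\|\le\frac1{2K},\qquad w^Th\le1,\qquad\|r\|\le2\sqrt t .$$

*Proof.* Let $\bar x$ be the point of $\mathcal P$ nearest to $x$, and let $d=x-\bar x$. Then $Ad=h$, $\|d\|\le K\|h\|$ and $\|g\|\le K+K^2\|h\|$. Since $w^Th+\|w\|^2\|h\|^2\ge-1/4$, inequality (3.5) gives $\|r\|\le\|g\|+\sqrt t$.

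By (2.5), $\alpha^Td=-\alpha^T\bar x\le0$. Hence (2.3) yields

$$\rho\|h\|\le K\big(\tfrac32\|r\|+(1+t)\|s\|\big).$$

Using $\|s\|\le\|r\|+\|g\|+K\|w\|$, we obtain

$$\rho\|h\|\le2tK(\|r\|+\|g\|+K\|w\|)\le2tK\big(2K+2K^2\|h\|+\sqrt t+K\|w\|\big).$$

By (3.3), $4tK^3\le\rho/2$ and $2K\le\sqrt t$. Therefore

$$\rho\|h\|\le8Kt^{3/2}+4K^2t\|w\|.$$

Since $\rho\ge t^3$ and $\rho\ge2t^{3/2}\|w\|$,

$$\|h\|\le8Kt^{-3/2}+2K^2t^{-1/2}\le3K^2t^{-1/2}\le\frac1{2K}.$$

It follows that $\|g\|\le2K\le\sqrt t$. Thus $\|r\|\le2\sqrt t$, and (3.5) gives $w^Th\le1$. ∎

We can now prove the central result.

**Theorem 3.4.** *Under (H1) and (3.3), the stationary points of $F$ are exactly the KKT triples of (1.1).*

*Proof.* One inclusion was shown in Section 2.1. Let $(x,w,s)$ be stationary, and put

$$\mathcal I=\{i:x_i=0\text{ or }s_i>0\}.$$

If $s_i>0$, then $\beta_i=0$, so $x_i=r_i/t^2$. Hence

$$\|x_{\mathcal I}\|\le\|r\|/t^2.\tag{3.6}$$

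By Lemma 3.3,

$$\|h\|+\|x_{\mathcal I}\|\le\frac1{2K}+2t^{-3/2}<\frac1K.$$

So $\mathcal P_{\mathcal I}\neq\emptyset$ by (3.2). Let $\bar x$ be its point nearest to $x$, and let $d=x-\bar x$. Then

$$\|d\|\le K(\|h\|+\|r\|/t^2).$$

A component $\alpha_i$ can be nonzero only if $x_i=0$, and then $d_i=0$. Thus $\alpha^Td=0$. Moreover, $s^Td=s^Tx\ge0$. Multiplying (2.3) by $d^T$ gives

$$\rho\,h^TAd\le\tfrac32\|r\|\|d\|\le\tfrac32K\big(\|r\|\|h\|+\|r\|^2/t^2\big).\tag{3.7}$$

Put $Y=\rho\|h\|^2$. The left side of (3.7) equals $Y$. By (3.4) and Lemma 3.3, $\|r\|^2\le4tY$. Also $\|h\|^2\le Y/t^3$. Consequently,

$$Y\le\tfrac32K\Big(\frac{2Y}t+\frac{4Y}t\Big)=\frac{9K}t\,Y.$$

Since $t>9K$, we have $Y=0$. So $h=0$ and $r=0$, and $s^T\beta=0$ gives $x^Ts=0$. ∎

To compare local minimizers, we bound $F$ below by a feasible value of $f$.

**Lemma 3.5.** *Let $x,s\ge0$ and $\mathcal J=\{i:s_i\ge tx_i\}$. Suppose $\mathcal P_{\mathcal J}\ne\emptyset$, and let $\bar x$ be a point of $\mathcal P_{\mathcal J}$ nearest to $x$. Then $F(x,w,s)\ge f(\bar x)$ for every $w$.*

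*Proof.* Let $d=x-\bar x$. Expanding $f+w^Th$ about $x$ gives

$$f(x)+w^Th\ge f(\bar x)+(r+s)^Td-\tfrac K2\|d\|^2.$$

Let $s'$ be $s$ with its components in $\mathcal J$ set to zero. Since $d_{\mathcal J}=x_{\mathcal J}\ge0$, we have $s^Td\ge s'^Td$. By the definition of $\mathcal J$,

$$t\,x^Ts\ge t^2\|x_{\mathcal J}\|^2+\|s'\|^2.$$

We also have

$$r^Td+\tfrac1{2t}\|r\|^2\ge-\tfrac t2\|d\|^2,\qquad s'^Td+\|s'\|^2\ge-\tfrac14\|d\|^2.$$

Combining these inequalities with $\rho/2\ge t^2$ and $K/2+t/2+1/4\le t$, we find

$$F(x,w,s)-f(\bar x)\ge t^2(\|h\|^2+\|x_{\mathcal J}\|^2)-t\|d\|^2.$$

By (3.1), $\|d\|^2\le2K^2(\|h\|^2+\|x_{\mathcal J}\|^2)$. The lemma follows because $t\ge2K^2$. ∎

The next theorem needs no second order sufficiency, and the minimizers need not be isolated.

**Theorem 3.6.** *Under (H1) and (3.3), a point is a local minimizer of $\Phi$ if and only if its triple $(x^*,w^*,s^*)$ is a KKT triple and $x^*$ is a local minimizer of (1.1).*

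*Proof.* By Section 2.2 and Theorem 3.4, we may work with $F$ and assume that the triple is a KKT triple. Write $f^*=f(x^*)=F(x^*,w^*,s^*)$.

Suppose first that $x^*$ is a local minimizer of (1.1). For $(x,w,s)$ near the triple, the set $\mathcal J$ of Lemma 3.5 is contained in $\mathcal A(x^*)$. Thus $x^*\in\mathcal P_{\mathcal J}$ and $\|\bar x-x^*\|\le2\|x-x^*\|$. Hence $F(x,w,s)\ge f(\bar x)\ge f^*$.

Suppose next that there are $\hat x^k\in\mathcal P$ with $\hat x^k\to x^*$ and $f(\hat x^k)<f^*$. We construct triples that converge to $(x^*,w^*,s^*)$ and have $F<f^*$. Let

$$\mathcal S=\{i:s_i^*>0\},\qquad \ell(x)=f(x)+(w^*)^Th(x)-(s^*)^Tx.$$

Then $\nabla\ell(x^*)=0$, and $\ell=f$ on $\mathcal P_{\mathcal S}$. Let $x^k$ be a point of $\mathcal P_{\mathcal S}$ nearest to $\hat x^k$. By (3.1), $\|\hat x^k-x^k\|\le K\|\hat x^k_{\mathcal S}\|$. So, for large $k$,

$$f(\hat x^k)-f(x^k)=(s^*)^T\hat x^k+o(\|\hat x^k_{\mathcal S}\|)\ge0.$$

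Thus $x^k\to x^*$ and $f(x^k)<f^*$.

Let $z^k$ minimize

$$\phi_k(z)=\ell(z)+\tfrac t2\|z-x^k\|^2$$

over $z\in\mathcal P_{\mathcal S}$ with $\|z-x^*\|\le1$. Then $\phi_k(z^k)\le f(x^k)<f^*$, whereas $\ell(z^k)\ge f^*-\frac K2\|z^k-x^*\|^2$. Since $t\ge4K$, it follows that $\|z^k-x^k\|\le\frac12\|z^k-x^*\|$. Therefore $z^k\to x^*$ and $\nabla\phi_k(z^k)\to0$.

Choose $\mu_k\to0$ with $\mu_k>\|\nabla\phi_k(z^k)\|$, so that $\phi_k$ is $\mu_k$-Lipschitz near $z^k$. Compare any nearby $z\ge0$ with its nearest point in $\mathcal P_{\mathcal S}$, as in Clarke's exact penalty argument [4]. By (3.1), for large $k$ the point $z^k$ is a local minimizer on $\{z\ge0\}$ of

$$\phi_k(z)+\mu_kK\big(\|h(z)\|+\|z_{\mathcal S}\|\big).$$

The first order condition provides $\omega^k$ with $\|\omega^k\|\le\mu_kK$ such that $\sigma^k=\nabla\phi_k(z^k)+A^T\omega^k$ satisfies

$$\sigma_i^k\ge0,\qquad\sigma_i^kz_i^k=0\qquad(i\notin\mathcal S).$$

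Since $\sigma^k\to0$, the vector $s^*+\sigma^k$ is nonnegative for large $k$. It is also orthogonal to $z^k$. At the triple $(z^k,w^*+\omega^k,s^*+\sigma^k)$ we have $h=0$ and $r=-t(z^k-x^k)$. The value of $F$ there is $\phi_k(z^k)<f^*$, as required. ∎

**Theorem 3.7.** *Under (H1), (H2) and (3.3), every level set $\{y:\Phi(y)\le c\}$ is compact. The global minimizers of $\Phi$ are the points whose triples are KKT triples with $x$ a global minimizer of (1.1).*

*Proof.* Let $f_{\min}$ be the optimal value of (1.1). By (3.1),

$$f(x)\ge f_{\min}-K^2\|h\|-\tfrac12K^3\|h\|^2\qquad(x\ge0).$$

Hence

$$F\ge f_{\min}-1-K^2\|h\|+\tfrac12(t^3-K^3)\|h\|^2+\tfrac14\|w\|^2\|h\|^2+t\,x^Ts+\tfrac1{2t}\|r\|^2.$$

So $h$, $w^Th$, $x^Ts$ and $r$ are bounded on a level set. By (3.1), $x$ is bounded too. The identity

$$s^Tx^\circ=s^Tx+(r-g)^T(x-x^\circ)-w^Th$$

then bounds $s$. Finally, $A^Tw=r+s-g$ bounds $w$.

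Thus $\Phi$ attains its minimum, and by Theorem 3.4 it does so only over KKT triples. There $\Phi=f(x)$. Since every global minimizer of (1.1) belongs to a KKT triple, the last assertion follows. ∎

We turn to second order conditions.

**Lemma 3.8.** *Suppose the triple of $y=(u,w,v)$ is a KKT triple. For a direction $(p,\omega,q)$, put*

$$\xi_i=2u_ip_i,\qquad\sigma_i=2v_iq_i,\qquad\dot r=H\xi+A^T\omega-\sigma,$$

$$D=2(1+t)\sum_i s_ip_i^2+2t\sum_i x_iq_i^2.$$

*Let $\xi_0$ be the orthogonal projection of $\xi$ onto $\mathcal N(x)$. The second derivative $Q$ of $\Phi$ at $y$ in this direction satisfies*

$$Q=D+\xi^TH\xi+2\omega^TA\xi+\rho\|A\xi\|^2+\tfrac1t\|\dot r\|^2,\tag{3.8}$$

$$Q\ge D+\xi_0^TH\xi_0+\|A\xi\|^2+\tfrac1{2t}\|\dot r\|^2.\tag{3.9}$$

*Proof.* Formula (3.8) follows from the chain rule with $h=0$, $r=0$, $\alpha=(1+t)s$ and $\beta=tx$. The term $2t\,\xi^T\sigma$ vanishes because $u_iv_i=0$ for all $i$.

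Let $\xi_1=\xi-\xi_0$. Both $\xi$ and $\xi_1$ vanish on $\mathcal A(x)$, so $\sigma^T\xi_1=0$. Applying (3.1) to $x+\epsilon\xi$, with $\mathcal I=\mathcal A(x)$ and small $\epsilon>0$, gives $\|\xi_1\|\le K\|A\xi\|$. Since $\omega^TA\xi=(\dot r-H\xi)^T\xi_1$,

$$
\begin{aligned}
\xi^TH\xi+2\omega^TA\xi&=\xi_0^TH\xi_0-\xi_1^TH\xi_1+2\dot r^T\xi_1\\
&\ge\xi_0^TH\xi_0-(K+2t)K^2\|A\xi\|^2-\tfrac1{2t}\|\dot r\|^2.
\end{aligned}
$$

Now (3.9) follows from $\rho\ge t^3\ge(K+2t)K^2+1$. ∎

**Theorem 3.9.** *Assume (H1) and (3.3), and let $(x,w,s)$ be the triple of $y$.*

*(i) If (2.1) and (2.2) hold, then $y$ is a second order point of $\Phi$.*

*(ii) If $y$ is a second order point of $\Phi$, then (2.1) holds and*

$$\xi^T\nabla^2f(x)\,\xi\ge-(K^2/t)\|\xi\|^2\quad\text{for every }\xi\in\mathcal N(x).\tag{3.10}$$

*(iii) If, in (ii), the support $\mathcal S$ of $s$ satisfies $\mathcal N_{\mathcal S}=\mathcal N(x)$, then (2.2) holds. This includes every strictly complementary triple.*

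*(iv) Suppose $f$ is quadratic, or (1.1) has finitely many KKT points $x$. Then, for all sufficiently large $t$, the second order points of $\Phi$ are exactly the points whose triples satisfy (2.1) and (2.2).*

*Proof.* Part (i) follows from (3.9).

In (ii), condition (2.1) follows from Section 2.2 and Theorem 3.4. Every $\xi\in\mathcal N(x)$, and every $\sigma$ supported on $\mathcal S$, arises in Lemma 3.8 from a direction with $D=0$. Taking $\omega=0$ and $\sigma=0$ in (3.8) gives $\xi^TH\xi+\|H\xi\|^2/t\ge0$. This implies (3.10).

For (iii), let $\xi\in\mathcal N(x)$ be a unit eigenvector of the compression of $H$ to $\mathcal N(x)$, with eigenvalue $\lambda$. Then $H\xi-\lambda\xi$ is orthogonal to $\mathcal N_{\mathcal S}$. So there are $\omega$, and $\sigma$ supported on $\mathcal S$, for which $\dot r=\lambda\xi$. By (3.8), $\lambda+\lambda^2/t\ge0$. Since $|\lambda|\le K<t$, we get $\lambda\ge0$.

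In (iv), these eigenvalues take finitely many values as $x$ ranges over the KKT points. For large $t$, inequality (3.10) excludes the negative ones. ∎

In particular, for a quadratic program on a polytope, $\Phi$ is a polynomial of degree at most six. For large $t$ it reproduces both the local minimizers and the points satisfying (2.1) and (2.2).

The error term in (3.10) cannot be dropped in general. Take the constraint $x_1+x_2+x_3=2$, the objective $f=(x_1-1)x_2-\epsilon(x_1-1)^2$, and the KKT triple $x=(1,0,1)$, $w=0$, $s=0$. For $\epsilon=0$, inequality (3.9) shows that $Q-D$ is positive definite in $(\xi_1,\xi_3,\omega)$. For fixed $t$ this remains true for small $\epsilon>0$, although (2.2) then fails.

Such examples are exceptional. The next proof uses Sard's theorem in the manner of [18], but leaves the constraints unperturbed.

**Theorem 3.10.** *Assume (H1). For almost every $c\in\mathbb R^n$, the following holds for the objective $f(x)+c^Tx$, with $K$ and $t$ chosen for that objective. Every second order point of $\Phi$ is a local minimizer of $\Phi$, and its $x$ is a strict local minimizer on $\mathcal P$.*

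*Proof.* For each nonempty affine space $\mathcal V_{\mathcal S}=\{x:Ax=b,\ x_{\mathcal S}=0\}$, let $\Pi_{\mathcal S}$ be the orthogonal projector onto $\mathcal N_{\mathcal S}$. Consider the $C^1$ map

$$G_{\mathcal S}:\mathcal V_{\mathcal S}\to\mathcal N_{\mathcal S},\qquad G_{\mathcal S}(x)=-\Pi_{\mathcal S}\nabla f(x),$$

between spaces of equal dimension. Let $\mathcal E_{\mathcal S}$ consist of its critical values and the images of all spaces $\mathcal V_{\mathcal T}$ properly contained in $\mathcal V_{\mathcal S}$. This is a null set in $\mathcal N_{\mathcal S}$, and it is empty if $\mathcal N_{\mathcal S}=\{0\}$. So almost every $c$ satisfies $\Pi_{\mathcal S}c\notin\mathcal E_{\mathcal S}$ for all $\mathcal S$.

For such $c$, let $(x,w,s)$ be the triple of a second order point, and let $\mathcal S$ be the support of $s$. The KKT conditions give $x\in\mathcal V_{\mathcal A(x)}\subseteq\mathcal V_{\mathcal S}$ and $G_{\mathcal S}(x)=\Pi_{\mathcal S}c$. Hence $\mathcal N_{\mathcal S}=\mathcal N(x)$, and the compression of $H$ to this space is nonsingular. By Theorem 3.9(iii) it is positive definite.

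The critical cone at $x$ lies in $\mathcal N_{\mathcal S}$, so the standard second order sufficient condition holds. Thus $x$ is a strict local minimizer, and Theorem 3.6 completes the proof. ∎

## 4. Global and Quadratic Convergence of Algorithm CR

In this section we assume (H1), (H2), (3.3) and $f\in C^4$. The arguments about the algorithm are those of the unconstrained theory [17], [22], [25]. We include them to show that Section 3 supplies all their hypotheses.

**Theorem 4.1.** *Under these assumptions, Algorithm CR is well defined for every $y^0$, and $\{y^k\}$ is bounded. The triple of every limit point satisfies (2.1) and (3.10), and it satisfies (2.2) if it is strictly complementary. If $f$ is real analytic near $\mathcal P$, then $\{y^k\}$ converges.*

*Proof.* By Theorem 3.7, the iterates lie in a compact set. Since $\nu$ never decreases, all trial points lie in one ball. Let $\Lambda$ be a Lipschitz constant of $\nabla^2\Phi$ on a neighborhood of this ball.

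By (2.6), $\psi_k(d^k)\le-\frac\nu6\|d^k\|^3$. So a step is accepted whenever $\nu\ge\Lambda/2$, and $\nu$ is eventually constant. For large $k$, step 2) and (2.6) give

$$\Phi(y^k)-\Phi(y^{k+1})\ge\tfrac\nu6\|d^k\|^3,\qquad\|\nabla\Phi(y^{k+1})\|\le C\|d^k\|^2.\tag{4.1}$$

Thus $d^k\to0$. By (2.6), every limit point $y^*$ is a second order point, and Theorem 3.9 applies.

Now let $f$ be analytic near $\mathcal P$. Then $\Phi$ is analytic near $y^*$. By Łojasiewicz's inequality [15], there are $\theta\in(0,1)$ and a neighborhood $\mathcal U$ of $y^*$ on which

$$|\Phi(y)-\Phi(y^*)|^\theta\le C\|\nabla\Phi(y)\|.\tag{4.2}$$

If some $d^k=0$, the sequence is constant from then on. Otherwise $e_k=\Phi(y^k)-\Phi(y^*)$ is positive and decreases to zero. For large $k$ with $y^k\in\mathcal U$, concavity together with (4.1) and (4.2) gives

$$C\big(e_k^{1-\theta}-e_{k+1}^{1-\theta}\big)\ge\frac{\|d^k\|^3}{\|d^{k-1}\|^2}\ge3\|d^k\|-2\|d^{k-1}\|.$$

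As long as $y^j,\dots,y^l\in\mathcal U$, summation yields

$$\sum_{k=j}^l\|d^k\|\le2\|d^{j-1}\|+Ce_j^{1-\theta}.$$

The right side tends to zero as $j\to\infty$. Choose $j$ large with $y^j$ close to $y^*$. Then the sequence never leaves $\mathcal U$ and has finite length, so it converges. ∎

At a degenerate solution the multipliers are not unique, and $\nabla^2\Phi$ is singular. The next lemma shows that, at a strong triple, this is the only source of singularity.

**Lemma 4.2.** *Suppose the triple of $y^*=(u^*,w^*,v^*)$ is strong. There is a smooth manifold $\mathcal M$ through $y^*$, consisting of local minimizers of $\Phi$, such that near $y^*$*

$$\operatorname{dist}(y,\mathcal M)\le C\|\nabla\Phi(y)\|,\qquad|\Phi(y)-\Phi(y^*)|\le C\operatorname{dist}(y,\mathcal M)^2.\tag{4.3}$$

*Proof.* Let $\mathcal W=\{\omega:(A^T\omega)_i=0\text{ for }i\notin\mathcal A(x^*)\}$. For small $\omega\in\mathcal W$, define

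$$v_i(\omega)=\operatorname{sign}(v_i^*)\sqrt{s_i^*+(A^T\omega)_i}\quad(i\in\mathcal A(x^*)),$$

and $v_i(\omega)=0$ for the other indices. The points $(u^*,w^*+\omega,v(\omega))$ form a smooth manifold $\mathcal M$ of dimension $\dim\mathcal W$. Their triples are KKT triples with first component $x^*$. By Theorem 3.6 they are local minimizers of $\Phi$, all with value $f(x^*)$. In particular, the tangent space of $\mathcal M$ at $y^*$ lies in the kernel of $\nabla^2\Phi(y^*)$.

Let $(p,\omega,q)$ lie in that kernel. By (3.9), we have $D=0$, $\xi_0=0$, $A\xi=0$ and $\dot r=0$. Hence $\xi=0$, and strict complementarity gives $p=0$. Then $A^T\omega=\sigma$, so $\omega\in\mathcal W$. Moreover, $q$ vanishes outside $\mathcal A(x^*)$ and is determined by $\omega$ on $\mathcal A(x^*)$.

The kernel therefore has dimension at most $\dim\mathcal W$, and it equals the tangent space. By continuity, $\nabla^2\Phi$ is uniformly positive definite on the normal spaces of $\mathcal M$ near $y^*$. Taylor expansion about the point of $\mathcal M$ nearest to $y$ gives (4.3). ∎

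**Theorem 4.3.** *Under the assumptions of this section, suppose $\{y^k\}$ has a limit point $y^*$ whose triple is strong. Then $y^k\to y^*$ and, for large $k$,*

$$\|y^{k+1}-y^*\|\le C\|y^k-y^*\|^2.$$

*Proof.* By (4.3), inequality (4.2) holds with $\theta=1/2$. So $y^k\to y^*$ by the argument of Theorem 4.1.

Let $y^k+a^k$ be the point of $\mathcal M$ nearest to $y^k$. Put $\delta_k=\|a^k\|$ and $B=\nabla^2\Phi(y^k)$. Since $y^k+a^k$ is a local minimizer,

$$B\succeq-\Lambda\delta_kI,\qquad\|\nabla\Phi(y^k)+Ba^k\|\le\tfrac\Lambda2\delta_k^2.$$

By (2.6),

$$(B+\nu\|d^k\|I)(d^k-a^k)=-(\nabla\Phi(y^k)+Ba^k)-\nu\|d^k\|a^k.$$

Therefore

$$(\nu\|d^k\|-\Lambda\delta_k)\,\|d^k-a^k\|\le\tfrac\Lambda2\delta_k^2+\nu\|d^k\|\delta_k.$$

As $\|d^k-a^k\|\ge\|d^k\|-\delta_k$, this forces $\|d^k\|\le C\delta_k$. Now (4.1) and (4.3) give $\delta_{k+1}\le C\delta_k^2$. For large $k$, it follows that

$$\|y^{k+1}-y^*\|\le\sum_{j>k}\|d^j\|\le C\delta_{k+1}\le C\delta_k^2\le C\|y^k-y^*\|^2.\qquad∎$$

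## 5. Nonlinear Constraints

We now identify the property of the constraints on which exactness depends. Let $f$ and $h:\mathbb R^n\to\mathbb R^m$ be $C^2$, and let $\mathcal P=\{x\ge0:h(x)=0\}$. Define $F$ and the KKT triples as before, with $h(x)$ in place of $Ax-b$ and the Jacobian $A=h'(x)$ in place of $A$. Formulas (2.3) and (2.4) remain valid with $H=\nabla^2_{xx}(f+w^Th)$.

We say that the *facial error bound* holds at $x^*\in\mathcal P$ if there is $K$ such that

$$\operatorname{dist}(x,\mathcal P_{\mathcal I})\le K(\|h(x)\|+\|x_{\mathcal I}\|)\tag{5.1}$$

for all $\mathcal I\subseteq\mathcal A(x^*)$ and all $x\ge0$ near $x^*$.

The relaxed constant rank condition implies a local error bound [16], and it is inherited by each system defining $\mathcal P_{\mathcal I}$. So it implies (5.1), as does linear independence. The Mangasarian-Fromovitz condition does not: take $h(x)=x_2-x_3-(x_1-1)^2$, $x^*=(1,0,0)$ and $\mathcal I=\{2,3\}$.

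**Theorem 5.1.** *For $h\in C^2$ and $x^*\in\mathcal P$, the following are equivalent.*

*(a) The facial error bound holds at $x^*$.*

*(b) For every $f\in C^2$ and every KKT triple $(x^*,w^*,s^*)$, and for all sufficiently large $t$, the triple is a local minimizer of $F$ if and only if $x^*$ is a local minimizer of $f$ on $\mathcal P$.*

*Proof.* Assume (a). Enlarge $K\ge1$ so that it bounds $\|H\|$ for $\|x-x^*\|\le1$ and $\|w-w^*\|\le1$, and let $t\ge36K^6$. Near a given KKT triple, the proofs of Lemma 3.5 and Theorem 3.6 use only this bound and (5.1). They apply without change, with $A=h'(z^k)$ in the definition of $\sigma^k$. This proves (b).

Assume that (a) fails. We first find a set $\mathcal I\subseteq\mathcal A(x^*)$ with indicator vector $a$, positive numbers $\epsilon_k\to0$, and balls $\mathcal B_k$ with centers $z^k\to x^*$ and radii $0<R_k\le\frac12\|z^k-x^*\|$. We also find points $x^k\ge0$, and these objects will satisfy

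$$a^Tz\ge\epsilon_kR_k\ \text{ on }\mathcal P\cap\mathcal B_k,\qquad x^k_{\mathcal I}=0,\qquad\|x^k-z^k\|+\|h(x^k)\|\le C\epsilon_kR_k.\tag{5.2}$$

*Case 1: (5.1) fails for $\mathcal I=\emptyset$.* There are infeasible points $x^k\ge0$ with $x^k\to x^*$ and

$$\epsilon_k=\|h(x^k)\|/\operatorname{dist}(x^k,\mathcal P)\to0.$$

Take $a=0$, $z^k=x^k$ and $R_k=\frac12\operatorname{dist}(x^k,\mathcal P)$. Then $\mathcal P\cap\mathcal B_k=\emptyset$, and (5.2) holds.

*Case 2: (5.1) holds for the empty set but fails for some $\mathcal I$.* Then no bound $\operatorname{dist}(z,\mathcal P_{\mathcal I})\le C\,a^Tz$ holds for $z\in\mathcal P$ near $x^*$. Indeed, applying such a bound to a point of $\mathcal P$ nearest to $x$ would give (5.1). So there are $\hat z^k\in\mathcal P\setminus\mathcal P_{\mathcal I}$ with $\hat z^k\to x^*$ and

$$\epsilon_k=2a^T\hat z^k/\operatorname{dist}(\hat z^k,\mathcal P_{\mathcal I})\to0.$$

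Following Ekeland [8], let $z^k$ minimize $a^Tz+\epsilon_k\|z-\hat z^k\|$ over $\mathcal P$. Then $\|z^k-\hat z^k\|\le\frac12\operatorname{dist}(\hat z^k,\mathcal P_{\mathcal I})$. Hence $z^k\to x^*$ and $a^Tz^k>0$. Moreover,

$$a^Tz\ge a^Tz^k-\epsilon_k\|z-z^k\|\qquad(z\in\mathcal P).$$

Put $R_k=a^Tz^k/(2\epsilon_k)$. The last inequality gives the first part of (5.2), and with $z=x^*$ it gives $R_k\le\frac12\|z^k-x^*\|$. Obtain $x^k$ from $z^k$ by setting the components in $\mathcal I$ to zero. Then $\|x^k-z^k\|\le2\epsilon_kR_k$, and the rest of (5.2) follows.

In either case, pass to a subsequence for which the balls are disjoint and $R_k\le1$. Let $\zeta$ be a smooth function with $0\le\zeta\le1$, equal to one near the origin and supported in the open unit ball. Define

$$f(x)=a^Tx-\sum_k\epsilon_kR_k^2\,\zeta\big((x-z^k)/R_k\big).$$

The summands have disjoint supports and $C^2$ norms $O(\epsilon_k)$. So $f\in C^2$ and $\nabla f(x^*)=a$. By (5.2), $f\ge0=f(x^*)$ on $\mathcal P$. Thus $x^*$ is a minimizer, and $(x^*,0,a)$ is a KKT triple.

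For large $k$ we have $\nabla f(x^k)=a$. Hence, for any fixed $t$ and large $k$,

$$F(x^k,0,a)=-\epsilon_kR_k^2+\tfrac12t^3\|h(x^k)\|^2\le-\epsilon_kR_k^2(1-Ct^3\epsilon_k)<0.$$

So (b) fails. ∎

The same condition replaces linear independence in the classical form of exactness on compact sets.

**Theorem 5.2.** *Let $f,h\in C^2$, and let $\mathcal C$ be a compact set of triples with $x,s\ge0$. Suppose that every $x$ occurring in $\mathcal C$ which is stationary for $\|h\|^2$ on $\{x\ge0\}$ is feasible and satisfies the facial error bound. Then, for all sufficiently large $t$, every stationary point of $F$ in $\mathcal C$ is a KKT triple.*

*Proof.* Otherwise, along a sequence $t\to\infty$, there are stationary points in $\mathcal C$ that are not KKT triples and have $x\to x^*$. The quantities $r$ and $H$ are bounded, and $\rho/t^3\to1$. By (2.3), $\alpha/\rho\to h'(x^*)^Th(x^*)$. So $x^*$ is stationary for $\|h\|^2$ on the orthant. It is therefore feasible and satisfies (5.1).

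Eventually $\|H\|\le t/2$, $w^Th\le1$ and $\rho\le2t^3$. The proofs of (3.4) and (3.6) do not use linearity of $h$. With $Y=\rho\|h\|^2$, they give

$$\|r\|^2\le4tY\le8t^4\|h\|^2,\qquad\|x_{\mathcal I}\|\le\|r\|/t^2,$$

where $\mathcal I$ is as in Theorem 3.4. Thus $\mathcal I\subseteq\mathcal A(x^*)$ eventually.

Define $d$ as in that theorem. By (5.1), inequality (3.7) holds and $\|d\|\le4K\|h\|$. Since $h(x-d)=0$, we have $h'(x)d=h+O(\|h\|^2)$, uniformly in $t$. So the left side of (3.7) is eventually at least $Y/2$, while the right side is at most $9KY/t$. Hence $Y=0$, and the point is a KKT triple. This is a contradiction. ∎

## 6. Concluding Remarks

Under (H1) and (3.3), the function $\Phi$ turns (1.1) into a smooth unconstrained problem with the same local minimizers, and its second order points yield only KKT points. Primal degeneracy has no effect on these conclusions. A gradient of $\Phi$ requires $\nabla f$, one Hessian-vector product, and products with $A$ and $A^T$. No null space basis or factorization is needed to evaluate it.

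The approach has costs. Unlike the algorithm of [14], it evaluates $f$ at infeasible points. Our convergence results use a bounded feasible set and four derivatives of $f$. The constant $K$ may be large and hard to estimate, and a large $t$ makes $\Phi$ ill conditioned. We have not analyzed an adaptive choice of $t$ or carried out numerical experiments.

Two restrictions concern multipliers that are not strictly complementary. At such multipliers, (2.2) is guaranteed in general only up to the error in (3.10), and we have not proved a quadratic rate. The latter restriction applies even when the same minimizer has other multipliers that are strictly complementary.
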